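# Learning with Stochastic Dominance: Three Dimension-Free Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to learn a model whose loss stochastically dominates a benchmark, when the loss is convex and Lipschitz and the dimension is arbitrary. Dominance compares two loss distributions under a continuum of utility functions at once, so this is a *min-max* learning problem.

We determine its minimax sample complexity up to universal constants. Second-order dominance needs $\Theta(\varepsilon^{-2})$ samples. First-order dominance is non-convex, and uniform convergence is unavailable in high dimension, but we show that it too is learnable at a dimension-free rate. It needs $\Theta(\varepsilon^{-3})$ samples if the learner may return a mixture of models, and $\Theta(\varepsilon^{-4})$ samples if it must return a single model. The lower bounds hold even when some model dominates the benchmark exactly.

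Our starting point is the regret decomposition of Vaze and Mishra for *min-max* online convex optimization. At first order we combine it with a tree of *Hedge* algorithms whose experts are short runs of online gradient descent. We also treat the worst-threshold measure of violation, and cost minimization under dominance constraints without Slater's condition.

## 1 Introduction

Stochastic convex optimization is a standard model of learning. An algorithm sees $T$ i.i.d. samples and chooses a model $x\in\mathcal X\subset\mathbb R^d$ with small expected loss $\mathbb E\,\ell(x,S)$. For convex Lipschitz losses, the optimal excess loss is $\Theta(T^{-1/2})$ in every dimension, and online gradient descent (OGD) attains it [14, 15].

A model with a smaller mean loss can still be worse for a user who cares about large losses, or about meeting a target. Stochastic dominance asks for an improvement that all users accept. Let $Y$ be a benchmark loss, for example that of the model currently deployed.

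- A loss $Z$ dominates $Y$ in the **first order** if $\mathbb E u(Z)\le\mathbb E u(Y)$ for every non-decreasing $u$.
- It dominates $Y$ in the **second order** if this holds for every non-decreasing convex $u$.

Such requirements are classical in stochastic programming [5, 6]. They have more recently been used in supervised and reinforcement learning [2, 4] and in aligning language models [13].

The formal problem is as follows. Losses take values in $[0,1]$. For $\theta\in L^2[0,1]$, define the *test* $u_\theta(z)=\int_0^z\theta$, and let
$$\Theta_1=\{\theta:0\le\theta\le1\},\qquad \Theta_2=\{\theta\in\Theta_1:\theta\text{ is non-decreasing}\}.$$
A *mixture* $\pi$ is a finitely supported distribution on $\mathcal X$. Its loss is $Z_\pi=\ell(x,S)$, where $x\sim\pi$ is independent of $S$. We identify a model with its point mass. For a non-empty closed convex set $\Theta\subseteq\Theta_1$, the **dominance gap** is
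$$\Omega_\Theta(\pi)=\max_{\theta\in\Theta}\ \{\mathbb E u_\theta(Z_\pi)-\mathbb E u_\theta(Y)\}.\tag{1}$$
Writing $\Omega_k$ for $\Omega_{\Theta_k}$, we have
$$\Omega_1(\pi)=\int_0^1\big(\mathbb P(Z_\pi>z)-\mathbb P(Y>z)\big)_+\,dz,$$
$$\Omega_2(\pi)=\max_{z\in[0,1]}\{\mathbb E(Z_\pi-z)_+-\mathbb E(Y-z)_+\}.$$
Thus $\Omega_k(\pi)=0$ exactly when $Z_\pi$ dominates $Y$ in order $k$. We ask how many samples are needed to come within $\varepsilon$ of the smallest possible gap, uniformly over the dimension.

**Remark 1.** Mixtures do not help at second order, because the mean of $\pi$ is at least as good as $\pi$ by Jensen's inequality. At first order the two kinds of output lead to different rates.

## 2 Related Work

Dentcheva and Ruszczyński [5, 6] introduced optimization under dominance constraints and identified utility functions as its Lagrange multipliers. Luedtke [11] gave linear and integer programming formulations for finitely supported distributions. The quantity $\Omega_1$ is the area of violation that underlies almost stochastic dominance [10].

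### 2.1 Learning with dominance

Sample average approximation of dominance constraints is analyzed in [8]. Melnyk et al. [13] prove parametric rates for violations of first-order dominance. These arguments use uniform convergence over the models, so the bounds grow with the dimension or complexity of the model class. For general convex Lipschitz losses, uniform convergence requires a number of samples linear in $d$ [7, 15].

Dai et al. [4] give a stochastic primal-dual method for dominance constraints. Cen et al. [2] search for a non-dominated model by repeatedly reducing a dominance gap against the current model. Both estimate the worst test from a batch of samples.

To our knowledge, no minimax rate for (1) was known at first order. Nor was it known whether any dimension-free bound holds there for general convex losses.

### 2.2 *Min-max* online convex optimization

Vaze and Mishra [16] minimize the largest of $K$ cumulative convex losses under i.i.d. input. They run *Hedge* on the objectives and OGD on the action. Their analysis splits the regret into the regrets of these two algorithms and a third term. The third term has non-positive mean because the weights are fixed before the sample arrives. Related schemes appear in [9, 14].

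We use a feature of this decomposition: the third term involves a single fixed comparator, so it needs neither convexity nor uniform convergence over models. The action learner can therefore be replaced by one designed for non-convex tests.

### 2.3 Covers and chaining

Building experts by enumerating the possible update rounds of a mistake-bounded learner is due to Ben-David, Pál and Shalev-Shwartz [1]. Hopkins et al. [17] use covers that need to succeed only for each fixed target. Trees of exponential-weights algorithms were used for chaining by Cesa-Bianchi et al. [3]. Our lower bounds adapt Feldman's construction [7], which attaches independent noise to the words of a code.

The covers we obtain approximate a loss from one side only. The main new step in the upper bounds is a way to chain such covers.

### 2.4 Our Contributions

1. We determine the minimax excess gap in the three cases below. All constants are universal, and there are no logarithmic factors.

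| Dominance | Output | Minimax excess gap | Samples |
|---|---|---|---|
| Second order | model or mixture | $\Theta(T^{-1/2})$ | $\Theta(\varepsilon^{-2})$ |
| First order | mixture | $\Theta(T^{-1/3})$ | $\Theta(\varepsilon^{-3})$ |
| First order | single model | $\Theta(T^{-1/4})$ | $\Theta(\varepsilon^{-4})$ |

   The two first-order rates are our main results. The second-order rate is a modest sharpening, since applying [14] or [16] to a grid of thresholds loses only a factor $\sqrt{\log T}$.

2. **One non-convex utility.** Minimizing $\mathbb E\,u(\ell(x,S))$ for a given non-decreasing 1-Lipschitz $u$ has worst-case dimension-free rate $\Theta(T^{-1/3})$.

3. **Extensions.** For benchmarks with bounded density, the single-model rate for the worst-threshold violation is $T^{-1/4}$ up to a factor $(\log T)^{1/4}$. We also minimize a convex cost subject to dominance, without a constraint qualification.

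The first-order results concern sample complexity. Those algorithms examine $\exp(O(\varepsilon^{-2}))$ candidate models.

## 3 Assumptions

**Assumption 1 (Convexity).** The set $\mathcal X\subset\mathbb R^d$ is closed and convex, with Euclidean diameter at most $1$. Each $\ell(\cdot,s):\mathcal X\to[0,1]$ is convex.

**Assumption 2 (Lipschitzness).** At every $x\in\mathcal X$ there is a measurably chosen subgradient with $\|\nabla\ell(x,s)\|\le1$.

**Assumption 3 (Information structure).** Samples are i.i.d. from an unknown distribution. A sample $s$ reveals the function $\ell(\cdot,s)$ and a benchmark value $Y(s)\in[0,1]$.

Range $B$, diameter $D$ and Lipschitz constant $G$ reduce to this case by rescaling $\mathcal X$ and dividing all losses by $\max\{B,GD\}$. We fix a point $x_0\in\mathcal X$.

## 4 Warmup

The usual dimension-free argument runs OGD and averages its iterates. Averaging fails at first order even in one dimension.

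Let $\mathcal X=[0,1]$ and $\ell(x,s)=|x-s|$, and let $s$ and $Y$ be fair bits. Then
$$\Omega_1(x)=\tfrac12\min\{x,1-x\}.$$
Both endpoints dominate $Y$, while their average has gap $1/4$.

One could instead search over a cover of the functions $\ell(x,\cdot)$. However, the logarithm of the size of such a cover can grow linearly with $d$ [7].

Monotonicity of the tests resolves this. A candidate $y$ is as good as $x$ for every test once $\ell(y,s)$ is rarely much larger than $\ell(x,s)$. It does not matter how much smaller it is. Section 7 shows that covers of this one-sided kind have dimension-free size.

## 5 Lower bounds for all algorithms

**Theorem 1.** There is a universal $c>0$ such that the following holds for every $T\ge1$ and every randomized algorithm using $T$ samples. In each case there is an instance satisfying Assumptions 1–3 in which the law of $Y$ is known and some model $x^\star$ has $\Omega_1(x^\star)=\Omega_2(x^\star)=0$.

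- **(a)** If the algorithm returns a mixture $\hat\pi$, then $\mathbb E\,\Omega_2(\hat\pi)\ge cT^{-1/2}$.
- **(b)** If the algorithm returns a mixture $\hat\pi$, then $\mathbb E\,\Omega_1(\hat\pi)\ge cT^{-1/3}$. This bound is witnessed by one test that depends only on $T$.
- **(c)** If the algorithm returns a single model $\hat x$, then $\mathbb E\,\Omega_1(\hat x)\ge cT^{-1/4}$.

In (b) and (c), $Y$ has a density bounded by $40$.

The proof is in Appendix A. In (b) and (c), half of the samples penalize every model that is far from the corners of a cube, by an amount of order $d^{-1/2}$. The other half hide one good corner among exponentially many.

## 6 Second-order dominance

For a mixture $\pi$ and a sample $s$, define $g(\pi,s)\in L^2[0,1]$ and its mean by
$$g(\pi,s)(z)=\mathbb P_{x\sim\pi}(\ell(x,s)>z)-\mathbf 1\{Y(s)>z\},\qquad \mu(\pi)=\mathbb E\,g(\pi,S).$$
Both are affine in $\pi$, and
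$$\|g(\pi,s)\|\le1,\qquad \Omega_\Theta(\pi)=\max_{\theta\in\Theta}\langle\theta,\mu(\pi)\rangle .$$
The set $\Theta$ has diameter at most $1$, and its elements have norm at most $1$.

### 6.1 Algorithm

We update the test by gradient ascent in $L^2$, which avoids discretizing the thresholds.

**Algorithm 1 (test learner + action learner).** Choose any $\theta_1\in\Theta$. For $t=1,\dots,T$:

1. The action learner proposes a mixture $\pi_t$.
2. Draw $S_t$, and give the action learner the loss $\varphi_t(x)=u_{\theta_t}(\ell(x,S_t))\in[0,1]$.
3. Set $\theta_{t+1}=\mathrm{Proj}_\Theta\big(\theta_t+T^{-1/2}g(\pi_t,S_t)\big)$.

Return $\bar\pi=\frac1T\sum_t\pi_t$.

In this section the action learner is OGD. It plays the point mass at $x_t$, where $x_1=x_0$ and
$$x_{t+1}=\mathrm{Proj}_{\mathcal X}\big(x_t-T^{-1/2}\nabla\varphi_t(x_t)\big).$$
For $\Theta=\Theta_2$ and $\theta_1=0$, each $\theta_t$ is a step function. The projection onto $\Theta_2$ is isotonic regression followed by clipping, so this version is efficient.

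### 6.2 Guarantee

**Theorem 2.** Suppose that $u_\theta(\ell(\cdot,s))$ is convex for all $\theta\in\Theta$ and all $s$, as it is when $\Theta\subseteq\Theta_2$. Then $\bar x=\frac1T\sum_tx_t$ satisfies
$$\mathbb E\,\Omega_\Theta(\bar x)\le\inf_\pi\Omega_\Theta(\pi)+3T^{-1/2}.$$

*Proof.* Fix a mixture $\pi^\star$ and let $\Lambda_t(\pi,\theta)=\langle\theta,g(\pi,S_t)\rangle$. Following [16], write
$$T\big(\Omega_\Theta(\bar\pi)-\Omega_\Theta(\pi^\star)\big)=R_1+R_2+R_3,\tag{2}$$
where
$$R_1=T\,\Omega_\Theta(\bar\pi)-\sum_t\Lambda_t(\pi_t,\theta_t),$$
$$R_2=\sum_t\big(\Lambda_t(\pi_t,\theta_t)-\Lambda_t(\pi^\star,\theta_t)\big),$$
$$R_3=\sum_t\Lambda_t(\pi^\star,\theta_t)-T\,\Omega_\Theta(\pi^\star).$$
The next two lemmas hold for every action learner. They are proved in Appendix B.

**Lemma 1.** $\mathbb E R_1\le2\sqrt T$.

**Lemma 2.** $\mathbb E R_3\le0$.

The benchmark cancels in $R_2$. With $\varphi_t(\pi)=\mathbb E_{x\sim\pi}\varphi_t(x)$, this gives
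$$R_2=\sum_t\big(\varphi_t(\pi_t)-\varphi_t(\pi^\star)\big).\tag{3}$$
Here each $\varphi_t$ is convex and 1-Lipschitz, so the OGD bound recalled in Appendix B gives $R_2\le\sqrt T$. Finally, $\Omega_\Theta(\bar x)\le\Omega_\Theta(\bar\pi)$ by Jensen's inequality. ∎

## 7 First-order dominance

From now on $\Theta$ is any non-empty closed convex subset of $\Theta_1$, and $\varphi_t$ may be non-convex.

### 7.1 One-sided covers

Take $m$ preliminary samples $S'_1,\dots,S'_m$, an integer $1\le r\le m$, and $\sigma=r^{-1/2}$. For each $A\subseteq[m]$, run OGD with updates only in the rounds of $A$:
$$x^A_1=x_0,\qquad x^A_{i+1}=\begin{cases}\mathrm{Proj}_{\mathcal X}\big(x^A_i-\sigma\nabla\ell(x_i^A,S'_i)\big),&i\in A,\\ x_i^A,&i\notin A.\end{cases}$$
Collect the averages of the runs that make at most $r$ updates:
$$H(m,r)=\Big\{\tfrac1m\textstyle\sum_{i=1}^m x_i^A:\ |A|\le r\Big\}.$$

**Lemma 3.** We have $|H(m,r)|\le\min\{2^m,(em/r)^r\}$. For each fixed $x\in\mathcal X$ there is a point $y\in H(m,r)$, determined by $x$ and the preliminary samples, such that
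$$\mathbb E\big(\ell(y,S)-\ell(x,S)-\sigma\big)_+\le\frac1{2\sigma m}.$$
The expectation is over the preliminary samples and an independent sample $S$.

The proof is in Appendix C. We will use the lemma together with the inequality
$$u_\theta(z')-u_\theta(z)\le(z'-z)_+\qquad(\theta\in\Theta_1).\tag{4}$$

### 7.2 Algorithm

Running *Hedge* on one cover gives an excess gap of order $\sigma+1/(\sigma\sqrt T)$, which is $T^{-1/4}$ at best. To improve on this we use covers at all scales.

Ordinary chaining needs the losses of a parent and its child to be close, and one-sided covers do not provide this. Instead, we raise each child's loss so that it cannot beat its parent by much. We also let each parent compete with its children. After a shift, every node then faces an experts problem in which the best expert has small total loss.

Let $J$ be the largest integer with $8^J\le T$, and draw $m=4^J$ preliminary samples. Put
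$$\sigma_j=2^{-j},\qquad H_0=\{x_0\},\qquad H_j=H(m,4^j)\quad(1\le j\le J).$$
Form a tree whose nodes at depth $j$ are the tuples $\nu=(y_0,\dots,y_j)\in H_0\times\dots\times H_j$. The children of a node are its one-step extensions, and its model is $y(\nu)=y_j$.

**Algorithm 2 (a tree of *Hedge* algorithms over OGD runs).** The *options* of an internal node are "stop" and its children. A node at depth $j$ gives each option a probability proportional to $\exp(-\eta_j\cdot\text{its past total loss})$, where $\eta_j=\sqrt{8^j/T}\le1$. In round $t$:

1. Consider the random walk from the root that follows these probabilities until it stops or reaches a leaf. Let $\pi_t$ be the law of the model at its final node.
2. On receiving $\varphi_t$, define surrogate losses from the root downwards. Set $c_t(\text{root})=\varphi_t(x_0)$. For a child $\nu'$ of a node $\nu$ at depth $j$, set
$$c_t(\nu')=\max\{\varphi_t(y(\nu')),\ c_t(\nu)-\sigma_j\}.\tag{5}$$
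3. Let $L_t(\nu)$ be the expected surrogate loss at the final node of the walk started at $\nu$. At an internal node $\nu$, charge $c_t(\nu)$ to "stop" and $L_t(\nu')$ to each child $\nu'$.

### 7.3 Guarantee

**Theorem 3.** Algorithm 1, with Algorithm 2 as its action learner, uses at most $2T$ samples and satisfies
$$\mathbb E\,\Omega_\Theta(\bar\pi)\le\inf_\pi\Omega_\Theta(\pi)+110\,T^{-1/3}.$$

*Proof.* The decomposition (2) and Lemmas 1 and 2 still apply. It remains to bound $R_2$, for which we use the following lemma, proved in Appendix D.

**Lemma 4.** For each fixed $x\in\mathcal X$, $\ \mathbb E\sum_t\big(\varphi_t(\pi_t)-\varphi_t(x)\big)\le108\,T^{2/3}$.

Averaging over $x\sim\pi^\star$ and using (3) gives $\mathbb ER_2\le108\,T^{2/3}$. Substituting into (2) proves the theorem. ∎

**Remark 2.** If $\Theta=\{\theta\}$, the gap is affine in $\pi$. A single draw from $\bar\pi$ therefore minimizes $\mathbb E u_\theta(\ell(x,S))$ to expected accuracy $110\,T^{-1/3}$. Theorem 1(b) shows that this rate is optimal in the worst case over $\theta$.

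### 7.4 Returning a single model

For general $\Theta$, a draw from a good mixture may be a bad model. By Theorem 1(c), no rounding procedure preserves the rate of Theorem 3. The optimal rate for single models is obtained by selecting from one cover.

**Theorem 4.** Let $m=\lceil\sqrt T\rceil$ and $H=H(m,m)$. Using $T$ further samples, set $\hat\mu(y)=\frac1T\sum_tg(y,S_t)$, and let $\hat x$ minimize $\max_{\theta\in\Theta}\langle\theta,\hat\mu(y)\rangle$ over $y\in H$. Then
$$\mathbb E\,\Omega_\Theta(\hat x)\le\inf_{x\in\mathcal X}\Omega_\Theta(x)+7\,T^{-1/4}.$$

The proof is in Appendix E. Theorems 1–4 establish the table in Section 2.4.

## 8 Extensions

Both results of this section are proved in Appendix F.

### 8.1 The worst threshold

First-order violation can also be measured by
$$\Omega_\infty(x)=\sup_{z\in\mathbb R}\{\mathbb P(\ell(x,S)>z)-\mathbb P(Y>z)\}.$$
This measure admits no dimension-free guarantee without an assumption on $Y$. To see this, let $\mathcal X=[-\frac1{2\sqrt d},\frac1{2\sqrt d}]^d$ and let $v$ be a uniformly random sign vector. A sample is $(i,v_i)$ with $i$ uniform, the loss is $\frac12-v_ix_i$, and $Y\equiv\frac12-\frac1{2\sqrt d}$. Then $\Omega_\infty(x)$ is the fraction of coordinates with $x_i\ne v_i/(2\sqrt d)$. After $T$ samples its mean is at least $(1-T/d)/2$.

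A bounded density suffices.

**Theorem 5.** If $Y$ has density at most $b$, there is an algorithm that uses $2T$ samples and returns a model with
$$\mathbb E\,\Omega_\infty(\hat x)\le\inf_x\Omega_\infty(x)+O\Big((1+b)\Big(\frac{\ln(eT)}{T}\Big)^{1/4}\Big).$$
For $b=40$, every algorithm that uses $T$ samples and returns a model has worst-case expected excess at least $cT^{-1/4}$.

### 8.2 Minimizing a cost under dominance

Let $f(x,s)$ be a second loss satisfying Assumptions 1–3. Let $F(x)=\mathbb Ef(x,S)$, extended affinely to mixtures.

**Theorem 6.** Let $k\in\{1,2\}$, and let $x^\star$ be any model with $\Omega_k(x^\star)=0$. There is an algorithm using at most $3T$ samples whose output satisfies
$$\Omega_k\le\varepsilon_T\qquad\text{and}\qquad F\le F(x^\star)+\varepsilon_T$$
with probability at least $3/4$. Here

- $\varepsilon_T=O(\sqrt{\ln(eT)/T})$ for $k=2$;
- $\varepsilon_T=O(T^{-1/3})$ for $k=1$ with a mixture as output;
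- $\varepsilon_T=O(T^{-1/4})$ for $k=1$ with a single model as output.

## 9 Conclusions

For convex Lipschitz losses, stochastic dominance can be learned with a number of samples that does not depend on the dimension. The optimal exponent is $2$ at second order, $3$ at first order with mixtures, and $4$ at first order with single models.

Three questions remain open:

1. What is the rate for mixtures under $\Omega_\infty$?
2. Are the logarithms in Theorems 5 and 6 necessary?
3. For which losses can the first-order rates be attained in polynomial time?

## A Proof of Theorem 1

### A.1 Part (a)

This is the standard two-point argument. Let $\mathcal X=[0,1]$, $\ell(x,s)=|x-s|$ and $\delta=1/(6\sqrt T)$. Under $P_\pm$, let $s\sim\mathrm{Ber}(\frac12\pm\delta)$, and independently let $Y\sim\mathrm{Ber}(\frac12-\delta)$. Under either law, the loss of one endpoint has the law of $Y$.

Let $\tilde x$ be the mean of $\hat\pi$. The test $\theta\equiv1$ gives $\Omega_2(\hat\pi)\ge2\delta(1-\tilde x)$ under $P_+$ and $\Omega_2(\hat\pi)\ge2\delta\tilde x$ under $P_-$.

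The KL divergence between the two laws of $T$ samples is at most $16T\delta^2$. By Pinsker's inequality their total variation distance is at most $1/2$, so $\mathbb E_+(1-\tilde x)+\mathbb E_-\tilde x\ge1/2$. One of the two expected gaps is therefore at least $\delta/2$.

### A.2 The instance for parts (b) and (c)

Let $n\ge8$ be an integer, $d=n^2$ and $\sigma=1/(8n)$. The cube $\mathcal X=[-\frac1{2n},\frac1{2n}]^d$ has diameter $1$. We use the coordinates $w=2nx\in[-1,1]^d$ and the norm $|w|=\|w\|_1/d$, which satisfies $|w|\le2\|x\|$.

Let $\mathcal V\subseteq\{\pm1\}^d$ be a maximal set with pairwise Hamming distances at least $d/4$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most an $e^{-d/8}$ fraction of $\{\pm1\}^d$. Hence $|\mathcal V|\ge e^{d/8}$.

Fix $0\le p_0<p_1\le\frac12$ with $p_1-p_0=4\sigma$, and a hidden word $v^\star\in\mathcal V$. A sample has one of two types, each with probability $1/2$.

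**Type 1.** Draw $i\in[d]$, $\xi\in\{\pm1\}$ and $j\in\{0,\dots,n-1\}$ independently and uniformly. The loss is
$$(4j+1)\sigma+\sigma\xi w_i\ \in[0,\tfrac12).$$

**Type 2.** Draw $V\subseteq\mathcal V$ by deleting words independently. The word $v^\star$ is deleted with probability $p_0$, and every other word with probability $p_1$. The loss is
$$\tfrac12+\tfrac14\min\{|w-y|:y\in\mathrm{conv}(V\cup\{0\})\}\ \in[\tfrac12,\tfrac34].$$

Both losses are convex and $\frac12$-Lipschitz in $x$.

**Benchmark.** The variable $Y$ is independent of the rest of the sample and is distributed as follows.

- With probability $\frac12$, it is $2\sigma j'+U$, where $j'$ is uniform on $\{0,\dots,2n-1\}$ and $U$ is independent and uniform on $[0,\sigma/10]$.
- With probability $\frac{1-p_0}2$, it is uniform on $[\frac12,\frac12+\frac1{80}]$.
- With probability $\frac{p_0}2$, it is uniform on $[\frac34,1]$.

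This law does not depend on $v^\star$, and its density is at most $40$.

At $w=v^\star$, the Type 1 loss has the law of $2\sigma j'$. The Type 2 loss equals $\frac12$ with probability at least $1-p_0$ and never exceeds $\frac34$. So this model dominates $Y$ in the first order, and hence also in the second.

### A.3 A small gap identifies the hidden word

Let $\hat v(w)$ be a word of $\mathcal V$ nearest to $\mathrm{sign}(w)$, with ties broken by a fixed rule and $\mathrm{sign}(0)=1$.

**Claim.** If $|w|\ge0.9$ and $\hat v(w)\notin V$, then the Type 2 loss exceeds $\frac12+\frac1{40}$.

Suppose not. Then some $y\in\mathrm{conv}(V\cup\{0\})$ has $|w-y|\le0.1$, so $\langle\mathrm{sign}(w),y\rangle\ge0.8d$. Some $v\in V$ must then satisfy $\langle\mathrm{sign}(w),v\rangle\ge0.8d$. This $v$ is within Hamming distance $d/10<d/8$ of $\mathrm{sign}(w)$, so $v=\hat v(w)$. This contradicts $\hat v(w)\notin V$.

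Now let $\theta'$ be the indicator of $\bigcup_{j=0}^{n-1}[4j\sigma,(4j+1)\sigma]$, and let $\theta''$ be the indicator of $[\frac12+\frac1{80},\frac12+\frac1{40}]$. The functions $\theta'$, $\theta''$ and $\theta'+\theta''$ all lie in $\Theta_1$. Write $D'(w)$ and $D''(w)$ for $\mathbb Eu_\theta(\ell(x,S))-\mathbb Eu_\theta(Y)$ at $\theta=\theta'$ and $\theta=\theta''$, respectively.

On $[4j\sigma,4(j+1)\sigma]$ we have $u_{\theta'}(z)=j\sigma+\min\{z-4j\sigma,\sigma\}$. The index $j$ of this interval is uniform both under the Type 1 loss and under the first component of $Y$. The mean of the minimum is $\sigma-\sigma|w|/2$ under the former and $\sigma/2+\sigma/40$ under the latter. Since $u_{\theta'}$ is constant on $[\frac12,1]$,
$$D'(w)=\frac\sigma4\,(0.95-|w|).\tag{6}$$

Next, $\mathbb Eu_{\theta''}(Y)=p_0/160$. By the Claim,
$$D''(w)\ge\frac{p_1-p_0}{160}=\frac\sigma{40}\qquad\text{if }|w|\ge0.9\text{ and }\hat v(w)\ne v^\star.\tag{7}$$

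### A.4 The hidden word cannot be identified

Let $P_v$ be the law of one sample when $v^\star=v$. Let $P_\circ$ be the law in which every word is deleted with probability $p_1$. Then $\mathrm{KL}(P_v\|P_\circ)=\frac12\mathrm{kl}(p_0\|p_1)$, where $\mathrm{kl}$ is the divergence between Bernoulli laws.

Draw $v^\star$ uniformly from $\mathcal V$. Its mutual information with $T$ samples is at most $\frac T2\mathrm{kl}(p_0\|p_1)$. By Fano's inequality, every estimator $\hat v$ satisfies
$$\mathbb P(\hat v=v^\star)\le\frac{4T\,\mathrm{kl}(p_0\|p_1)+8\ln2}{n^2}.\tag{8}$$

**Part (c).** Take $n=\lceil8T^{1/4}\rceil$, $p_1=\frac12$ and $p_0=\frac12-4\sigma$. Then $\mathrm{kl}(p_0\|p_1)\le64\sigma^2=n^{-2}$, so the right side of (8) is at most $1/4$.

Suppose that $\hat v(w)\ne v^\star$. If $|w|<0.9$, then (6) gives $D'(w)\ge\sigma/80$. Otherwise (7) gives $D''(w)\ge\sigma/40$. In both cases the gap is at least $\sigma/80$. Therefore
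$$\mathbb E\,\Omega_1(\hat x)\ge\frac34\cdot\frac\sigma{80},\qquad\text{where }\sigma\ge\frac{T^{-1/4}}{72}.$$

**Part (b).** Take $n=\lceil8T^{1/3}\rceil$, $p_0=0$ and $p_1=4\sigma$. Then $\mathrm{kl}(p_0\|p_1)=-\ln(1-p_1)\le1/n$, and the right side of (8) is again at most $1/4$.

Since $p_0=0$, we now have $D''\ge0$ everywhere. By (6) and (7), the sum $D'+D''$ is always at least $-\sigma/80$, and it is at least $\sigma/80$ whenever $\hat v(w)\ne v^\star$. Draw $w$ from $\hat\pi$ and apply (8) to $\hat v(w)$. The single test $\theta'+\theta''$ gives
$$\mathbb E\,\Omega_1(\hat\pi)\ge\mathbb E\{D'(w)+D''(w)\}\ge\Big(\frac34-\frac14\Big)\frac\sigma{80},\qquad\text{where }\sigma\ge\frac{T^{-1/3}}{72}.$$

Each bound holds on average over $v^\star$, and hence for some fixed $v^\star$. ∎

## B Proofs of Lemmas 1 and 2

We use the standard OGD bound. On a closed convex subset of a Hilbert space with diameter at most $1$, with subgradients of norm at most $1$ and step size $\eta$, the regret is at most $\frac1{2\eta}+\frac{\eta T}2$. For $\eta=T^{-1/2}$ this equals $\sqrt T$.

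**Lemma 1.** Put $g_t=g(\pi_t,S_t)$. Since $\mu$ is affine and $\|\theta\|\le1$ on $\Theta$,
$$R_1\le\Big\|\sum_t(\mu(\pi_t)-g_t)\Big\|+\max_{\theta\in\Theta}\sum_t\langle\theta-\theta_t,g_t\rangle .$$
The second term is at most $\sqrt T$ by the OGD bound. The mixture $\pi_t$ is chosen before $S_t$, so the vectors $\mu(\pi_t)-g_t$ are martingale differences, each with second moment at most $1$. The first term therefore has mean at most $\sqrt T$. ∎

**Lemma 2.** The test $\theta_t$ is independent of $S_t$, and $\pi^\star$ is fixed. Hence
$$\mathbb E\,\Lambda_t(\pi^\star,\theta_t)=\mathbb E\langle\theta_t,\mu(\pi^\star)\rangle\le\Omega_\Theta(\pi^\star).$$
Summing over $t$ proves the lemma. ∎

## C Proof of Lemma 3

The size bound is the usual bound on the number of subsets of $[m]$ with at most $r$ elements.

Fix $x$. Construct $A$ and its run $x_i=x_i^A$ recursively, placing $i$ in $A$ exactly when
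$$\ell(x_i,S'_i)>\ell(x,S_i')+\sigma .$$
Let $h(y,s)=(\ell(y,s)-\ell(x,s)-\sigma)_+$. For $i\in A$, convexity and the non-expansiveness of projection give
$$\begin{aligned}\|x_{i+1}-x\|^2&\le\|x_i-x\|^2-2\sigma\big(\ell(x_i,S_i')-\ell(x,S_i')\big)+\sigma^2\\&=\|x_i-x\|^2-2\sigma h(x_i,S'_i)-\sigma^2.\end{aligned}$$
For $i\notin A$, the iterate does not move and $h(x_i,S_i')=0$. Summing over $i$ gives
$$2\sigma\sum_{i=1}^mh(x_i,S'_i)+\sigma^2|A|\le1 .$$
In particular $|A|\le r$, so $y=\frac1m\sum_ix_i$ belongs to $H(m,r)$.

The point $x_i$ depends only on $x$ and $S_1',\dots,S'_{i-1}$, and $h(\cdot,s)$ is convex. Therefore
$$\mathbb Eh(y,S)\le\frac1m\sum_i\mathbb Eh(x_i,S)=\frac1m\sum_i\mathbb Eh(x_i,S_i')\le\frac1{2\sigma m}.\qquad∎$$

## D Proof of Lemma 4

**Step 1: a small-loss bound for *Hedge*.** Consider $N$ options with losses $z_t\in[0,1]^N$, probabilities $p_t$ and rate $\eta\le1$. Let $\hat Z=\sum_t\langle p_t,z_t\rangle$, and let $Z^*$ be the smallest total loss of an option.

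Since $e^{-\eta z}\le1-\eta z+\eta^2z/2$ on $[0,1]$, the logarithm of the total weight decreases by at least $(\eta-\eta^2/2)\langle p_t,z_t\rangle$ in round $t$. It starts at $\ln N$ and ends at no less than $-\eta Z^*$. Thus $(1-\eta/2)\hat Z\le Z^*+\ln N/\eta$, which implies
$$\hat Z-Z^*\le\frac{2\ln N}\eta+\eta Z^*.\tag{9}$$

**Step 2: regret at one node.** All surrogate losses lie in $[0,1]$. Fix a node $\nu$ at depth $j<J$. By (5), every descendant of $\nu$ has surrogate loss at least
$$c_t(\nu)-\sum_{i\ge j}\sigma_i\ge c_t(\nu)-2\sigma_j.$$
So every option of $\nu$ has loss at least $\beta_t=(c_t(\nu)-2\sigma_j)_+$.

Subtracting $\beta_t$ from the loss of every option changes neither the probabilities nor the regret. The shifted losses lie in $[0,1]$, and the shifted loss of "stop" is at most $2\sigma_j$. Hence (9) applies with $Z^*\le2\sigma_jT$.

By Lemma 3, the number $N$ of options satisfies
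$$\ln N\le\ln2+4^{j+1}\big(1+(J-j-1)\ln4\big)\le6\,(J-j)\,4^j.$$
The average loss of the options of $\nu$ under its probabilities is $L_t(\nu)$. With $\eta_j=\sqrt{8^j/T}$, it follows that every child $\nu'$ satisfies
$$\sum_t\big(L_t(\nu)-L_t(\nu')\big)\le\big(12(J-j)+2\big)\sqrt{2^jT}.\tag{10}$$

**Step 3: regret against any leaf.** Surrogate losses are at least the true losses, so $\varphi_t(\pi_t)\le L_t(\text{root})$. At a leaf, $L_t=c_t$. Sum (10) along the path from the root to a leaf $\nu_J$. Since $2^J\le T^{1/3}$,
$$\sum_t\big(\varphi_t(\pi_t)-c_t(\nu_J)\big)\le\sqrt{2^JT}\sum_{i\ge1}(12i+2)2^{-i/2}\le104\,T^{2/3}.\tag{11}$$
This holds for every leaf and every realization of the samples.

**Step 4: a good leaf.** For $1\le j\le J$, let $y_j\in H_j$ be the point that Lemma 3 assigns to $x$. Put
$$\nu_j=(x_0,y_1,\dots,y_j),\qquad h_{t,j}=\big(\ell(y_j,S_t)-\ell(x,S_t)-\sigma_j\big)_+.$$
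We claim that
$$c_t(\nu_j)\le\varphi_t(x)+\sigma_j+\sum_{i=1}^jh_{t,i}.\tag{12}$$
For $j=0$ this holds because $\sigma_0=1$. For the induction step, we bound the two terms in (5). By (4),
$$\varphi_t(y_{j+1})\le\varphi_t(x)+\sigma_{j+1}+h_{t,j+1}.$$
By the induction hypothesis,
$$c_t(\nu_j)-\sigma_j\le\varphi_t(x)+\sum_{i=1}^jh_{t,i}.$$
Both are at most the right side of (12) for $j+1$, which proves the claim.

The sample $S_t$ is independent of the preliminary samples, so Lemma 3 gives $\mathbb Eh_{t,j}\le2^{j-1}4^{-J}$. These bounds sum to at most $2^{-J}$. By the choice of $J$ we have $2^{-J}<2T^{-1/3}$, so
$$\mathbb E\{c_t(\nu_J)-\varphi_t(x)\}\le2\cdot2^{-J}\le4T^{-1/3}.$$
Summing over $t$ and adding (11) proves the lemma. ∎

## E Proof of Theorem 4

Fix $x\in\mathcal X$, and let $y\in H$ be given by Lemma 3 with $\sigma=m^{-1/2}$. By (4),
$$\mathbb E\,\Omega_\Theta(y)-\Omega_\Theta(x)\le\mathbb E\big(\ell(y,S)-\ell(x,S)\big)_+\le\sigma+\frac1{2\sigma m}\le\frac32T^{-1/4}.$$

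Now condition on the preliminary samples. For $y'\in H$, let $W(y')=\|\hat\mu(y')-\mu(y')\|$. The empirical and true gaps of $y'$ differ by at most $W(y')$, so
$$\Omega_\Theta(\hat x)\le\Omega_\Theta(y)+2\max_{y'\in H}W(y').$$

We have $\mathbb EW(y')\le T^{-1/2}$, and changing one sample changes $W(y')$ by at most $2/T$. McDiarmid's inequality gives
$$\mathbb E\,e^{\lambda(W(y')-\mathbb EW(y'))}\le e^{\lambda^2/(2T)}\qquad(\lambda\in\mathbb R).\tag{13}$$
Hence $\mathbb E\max_{y'}W(y')\le T^{-1/2}+\sqrt{2\ln|H|/T}$.

Finally, $\ln|H|\le m\ln2\le2\sqrt T\ln2$. The total excess is therefore at most $(\frac32+2+4\sqrt{\ln2})\,T^{-1/4}\le7\,T^{-1/4}$. ∎

## F Proofs of Theorems 5 and 6

### F.1 Theorem 5

Let $L=\ln(eT)\le T$, $r=\lceil\sqrt{T/L}\rceil$ and $H=H(T,r)$. Then $\sigma=r^{-1/2}\le(L/T)^{1/4}$ and $\ln|H|\le rL\le2\sqrt{TL}$.

Fix $x$ and let $y\in H$ be given by Lemma 3. Conditionally on the preliminary samples, let
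$$q=\mathbb P\big(\ell(y,S)>\ell(x,S)+2\sigma\big).$$
Markov's inequality and Lemma 3 give $\mathbb Eq\le r/(2T)\le(TL)^{-1/2}$. For every $z$,
$$\begin{aligned}\mathbb P(\ell(y,S)>z)&\le\mathbb P(\ell(x,S)>z-2\sigma)+q\\&\le\mathbb P(Y>z)+2b\sigma+\Omega_\infty(x)+q.\end{aligned}$$
Thus $\mathbb E\,\Omega_\infty(y)\le\Omega_\infty(x)+2b\sigma+(TL)^{-1/2}$.

Let $\hat x$ minimize the empirical version of $\Omega_\infty$ over $H$, computed from $T$ fresh samples. By the Dvoretzky–Kiefer–Wolfowitz inequality [12], an empirical distribution function has uniform error greater than $a$ with probability at most $2e^{-2Ta^2}$. Take a union bound over $Y$ and the losses of the models in $H$. The expected largest error is $O(\sqrt{(1+\ln|H|)/T})=O((L/T)^{1/4})$. Selection loses at most four times this error, which proves the upper bound.

The lower bound follows from Theorem 1(c), because $\Omega_\infty\ge\Omega_1$ and $\Omega_\infty(x^\star)=0$. ∎

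### F.2 Theorem 6

For each level $a\in\{0,\frac1T,\dots,1\}$, form a new instance by attaching a fair coin to every sample:
$$(\tilde\ell,\tilde Y)=\begin{cases}(\ell/2,\ Y/2)&\text{on heads},\\ \big((1+f)/2,\ (1+a)/2\big)&\text{on tails}.\end{cases}$$
Let $\tilde\Theta$ consist of those $\theta\in\Theta_1$ that are constant on $(\frac12,1]$ and for which $z\mapsto\theta(z/2)$ belongs to $\Theta_k$. This set is closed and convex, and the gap in the new instance is
$$\tfrac14\big(\Omega_k(\pi)+(F(\pi)-a)_+\big).$$
For $k=2$, the function $u_\theta(\tilde\ell(\cdot,s))$ is convex for either outcome of the coin, so Theorem 2 applies.

For every level $a$, run the algorithm of Theorem 2, 3 or 4, as appropriate, on the same $2T$ samples. Call the outputs $\pi_a$, and let $\rho_T$ be the excess bound in the theorem used.

At the level $a^\star=\lceil TF(x^\star)\rceil/T$, the model $x^\star$ has gap zero. By Markov's inequality, with probability at least $7/8$,
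$$\Omega_k(\pi_{a^\star})+(F(\pi_{a^\star})-a^\star)_+\le32\rho_T .$$

Use $T$ fresh samples to estimate $\Omega_k(\pi_a)$ and $F(\pi_a)$ for every $a$. The bound (13) holds for mixtures by the same proof. Together with Hoeffding's inequality and a union bound, it shows that with probability at least $7/8$ all estimates are accurate to $\tau=C\sqrt{\ln(eT)/T}$, for a universal constant $C$.

Among the $\pi_a$ whose estimated gap is at most $32\rho_T+\tau$, return one with the smallest estimated cost. If there is none, return $x_0$. When both events above hold, $\pi_{a^\star}$ is eligible. The output then has gap at most $32\rho_T+2\tau$ and cost at most $F(x^\star)+\frac1T+32\rho_T+2\tau$. ∎
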